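# A sharp numerical range criterion for strong convergence of a constant-parameter algorithm for odd monotone operators and powers of a linear operator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cho, Li and Kang proved weak convergence of an algorithm whose $n$th step averages the power $S^n$ of an asymptotically strictly pseudocontractive mapping with forward-backward steps. In this paper, strong convergence is studied under their hypotheses when $S$ is linear, the monotone operators are odd, and the parameters are constant. For a nondecreasing function $\eta$ with values in $[0,1]$, the condition $1-|z|\ge\eta(|1-z|)|1-z|$ on the numerical range of $S$ is shown to guarantee strong convergence for all such data, in all Hilbert spaces, if and only if $\sum_j\eta(2^{-2^j})=\infty$. Strong convergence can also fail when $S$ is orthogonal and the only other operator is the projection onto a closed subspace.

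**MSC:** 47H05; 47H09; 47A12

**Keywords:** maximal monotone operator; asymptotically strictly pseudocontractive mapping; odd operator; numerical range; strong convergence

## 1 Introduction

Splitting algorithms in infinite-dimensional spaces often converge only weakly. Linear problems, and more generally problems with odd operators, tend to behave better: by a theorem of Baillon, Bruck and Reich [1], the iterates of an odd averaged mapping converge in norm. Cho, Li and Kang [2] introduced a splitting algorithm which evaluates, in parallel, several forward-backward mappings and the growing power $S^n$ of a further mapping $S$. Their abstract announces strong convergence, whereas their theorem gives weak convergence. It is natural to ask whether the convergence is strong at least for linear or odd data and constant parameters. The exponent of $S$ is then the only thing that changes from step to step.

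We show that the answer is negative, and we determine exactly which nondecreasing functions $\eta$ make it positive when $S$ is linear and its numerical range satisfies $1-|z|\ge\eta(|1-z|)|1-z|$. The threshold is doubly logarithmic. If $\eta(s)=(\log\log(1/s))^{-p}$ near zero, then strong convergence holds for all such data when $0\le p\le1$, and can fail when $p>1$. A second construction shows that failure also occurs for an orthogonal operator and a single orthogonal projection.

Section 2 contains the definitions, a discussion of earlier work, and the lemmas. Section 3 contains the convergence theorem, the proof that it is sharp, and the results on projections.

## 2 Preliminaries

Throughout, $H$ is a real Hilbert space and single-valued mappings are defined on all of $H$. We write $F(S)$ for the fixed point set of $S$ and $P_C$ for the projection onto a nonempty closed convex set $C$. The letter $c$ denotes positive constants which may change from line to line.

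Recall that $T$ is *averaged* iff $T=(1-\lambda)I+\lambda T_0$ with $T_0$ nonexpansive and $\lambda\in(0,1)$. A mapping $S$ is *asymptotically strictly pseudocontractive*, with the constant $\kappa\in[0,1)$ and the sequence $\{k_n\}\subset[1,\infty)$, $k_n\to1$, iff

$$\|S^nx-S^ny\|^2\le k_n\|x-y\|^2+\kappa\|(I-S^n)x-(I-S^n)y\|^2,\quad\forall x,y\in H,\ n\ge1.$$

For linear $S$, this is equivalent to $\|\kappa I+(1-\kappa)S^n\|^2\le\kappa+(1-\kappa)k_n$. Hence $S$ is power bounded, and $S^*$ satisfies the definition with the same $\kappa$ and $\{k_n\}$. Expanding $\|S^{*n}x\|^2$ then gives

$$(1-\kappa)\|x-S^{*n}x\|^2\le2\langle x-S^nx,x\rangle+(k_n-1)\|x\|^2.\tag{2.1}$$

Recall that $A$ is *$\nu$-inverse-strongly monotone*, where $\nu>0$, iff $\langle Ax-Ay,x-y\rangle\ge\nu\|Ax-Ay\|^2$ for all $x,y$. If, in addition, $B$ is maximal monotone and $0<r<2\nu$, then $(I+rB)^{-1}(I-rA)$ is averaged and its fixed point set is $(A+B)^{-1}(0)$. A convex combination, with positive weights, of averaged mappings having a common fixed point is averaged, and its fixed points are exactly the common ones. See [3] for these facts.

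An operator $B$ is *odd* iff $B(-x)=-Bx$ for all $x$. Resolvents of odd maximal monotone operators are odd. If $Q$ is single-valued, odd and monotone, then $\langle Qx,x\rangle\ge0$, and monotonicity at $x$ and $-y$ yields

$$-\langle Qx,y\rangle-\langle x,Qy\rangle\le\langle Qx,x\rangle+\langle Qy,y\rangle.\tag{2.2}$$

The *numerical range* of a bounded linear operator $S$ is $W(S)=\{\langle Sw,w\rangle:\|w\|=1\}$, where $w$ ranges over the complexification of $H$. For a nondecreasing function $\eta:[0,\infty)\to[0,1]$, put

$$\Omega_\eta=\{z\in\mathbb C:\ 1-|z|\ge\eta(|1-z|)\,|1-z|\}.$$

The choice $\eta=0$ gives the closed unit disc, and a constant $\eta\in(0,1)$ gives a Stolz region. If $\eta(s)\to0$ as $s\to0$, the region is tangent to the unit circle at $1$.

In [1], Baillon, Bruck and Reich considered the iteration

$$x_{n+1}=(1-\lambda)x_n+\lambda T_0x_n,\quad\lambda\in(0,1),$$

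and proved that it converges strongly if $T_0$ is odd and nonexpansive. For linear $T_0$, Bauschke and Gao [4] and Bartz, Bauschke and Gao [5] allowed $\lambda$ to vary. In that setting the operators applied at different steps commute. Without oddness, strong convergence fails for this and related methods; see Genel and Lindenstrauss [6], Hundal [7], and the recent nonlinear examples in [8, 9]. Products of three orthogonal projections can also fail to converge in norm, if their order is specially chosen; see Kopecká and Paszkiewicz [10] and the references therein.

In [11], Schu studied the iteration $x_{n+1}=\beta_nx_n+(1-\beta_n)S^nx_n$ for asymptotically nonexpansive mappings. Kim and Xu [12] proved its weak convergence for asymptotically strict pseudocontractions.

In [2], Cho, Li and Kang introduced the algorithm

$$\begin{cases}y_n=\beta_nx_n+(1-\beta_n)S^nx_n,\\ x_{n+1}=\alpha_{n,1}y_n+\sum_{l=2}^N\alpha_{n,l}(I+r_{n,l}B_l)^{-1}(x_n-r_{n,l}A_lx_n).\end{cases}\tag{2.3}$$

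Their proof gives weak convergence to a common solution, if one exists, when $\sum(k_n-1)<\infty$, all weights $\alpha_{n,l}$ are bounded away from zero, $\kappa\le\beta_n\le b<1$, and each $\{r_{n,l}\}$ stays in a compact subset of $(0,2\nu_l)$.

Even with constant parameters, the steps of (2.3) vary with $n$ and need not commute, so [1, 4, 5] do not apply. To our knowledge, the strong convergence of (2.3) for linear or odd data has not been studied. We need four lemmas, of which the first two are known.

**Lemma 2.1** *Let $S$ be a bounded linear operator on a complex Hilbert space.*

(a) (Berger; see [13]) *If $W(S)$ lies in the closed unit disc, then so does $W(S^n)$ for every $n\ge1$. In particular, $\operatorname{Re}\langle x-S^nx,x\rangle\ge0$ and $\|S^n\|\le2$.*

(b) (Crouzeix and Palencia [14]) *If $f$ is a rational function with no poles in the closure of $W(S)$, then $\|f(S)\|\le(1+\sqrt2)\sup_{W(S)}|f|$.*

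**Lemma 2.2** [15, Theorem VI.14] *Let $\lambda\mapsto K(\lambda)$ be an entire function whose values are compact operators on a separable complex Hilbert space. If $I+K(0)$ is invertible, then $I+K(\lambda)$ is invertible outside a discrete subset of $\mathbb C$.*

The next lemma is the argument of [2] in the form needed here.

**Lemma 2.3** *Let $S$ be linear and asymptotically strictly pseudocontractive with $\sum(k_n-1)<\infty$, and let $T$ be averaged with $T0=0$. Suppose that $0<\inf\alpha_n\le\sup\alpha_n<1$, $\kappa\le\beta_n\le b<1$, and*

$$x_{n+1}=\alpha_n\bigl(\beta_nx_n+(1-\beta_n)S^nx_n\bigr)+(1-\alpha_n)Tx_n.$$

*Then there is $\delta>0$, independent of $x_1$, such that for all $p\in F(S)\cap F(T)$,*

$$\|x_{n+1}-p\|^2\le k_n\|x_n-p\|^2-\delta\bigl(\|x_n-S^nx_n\|^2+\|x_n-Tx_n\|^2\bigr).\tag{2.4}$$

*Moreover, $\lim\|x_n-p\|$ exists, the sequences $\|x_n-S^nx_n\|$, $\|x_n-Tx_n\|$ and $\|x_{n+1}-x_n\|$ are square summable, and $\{x_n\}$ converges weakly to a point of $F(S)\cap F(T)$.*

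*Proof* Put $y_n=\beta_nx_n+(1-\beta_n)S^nx_n$. Since $\beta_n\ge\kappa$, we have $\|y_n-p\|^2\le k_n\|x_n-p\|^2$. Since $T$ is averaged, there is $\delta_0>0$ with $\|Tx-p\|^2\le\|x-p\|^2-\delta_0\|x-Tx\|^2$. Thus

$$\|x_{n+1}-p\|^2\le k_n\|x_n-p\|^2-(1-\alpha_n)\delta_0\|x_n-Tx_n\|^2-\alpha_n(1-\alpha_n)\|y_n-Tx_n\|^2.$$

As $(1-b)\|x_n-S^nx_n\|\le\|x_n-Tx_n\|+\|y_n-Tx_n\|$, we obtain (2.4). The existence of the limit and the square summability follow from $\prod k_n<\infty$. Since $S$ is power bounded and $x_{n+1}-x_n\to0$,

$$x_n-Sx_n=(I-S^{n+1})x_n-S(I-S^n)x_n\to0.$$

Linearity of $S$ and demiclosedness of $I-T$ place every weak cluster point in $F(S)\cap F(T)$. Opial's lemma [3] finishes the proof. □

The last lemma compares two powers of $S$. Numerical range conditions were used to estimate powers by Delyon and Delyon [16] and by Badea and Seifert [17]. Here we need a bound in terms of the quantities which are summable along the iteration.

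**Lemma 2.4** *Let $S$ be a bounded linear operator on $H$ with $W(S)\subset\Omega_\eta$. Let $s>0$, and let $M$ be a positive integer with $M\eta(s)\ge1$. Put*

$$D_n(x)=\langle x-S^nx,x\rangle+\|x-S^nx\|^2+\|x-S^{*n}x\|^2+ns\|x\|^2.$$

*Let $4M^3\le n\le1/s$. Then the following hold for all $x,u,v\in H$.*

(a) *If $1\le i\le2n/M$, then $\|x-S^ix\|\le10\|x-S^nx\|$, and likewise for $S^*$.*

(b) *If $n<m\le1/s$, then, with an absolute constant $c$,*

$$|\langle(S^n-S^m)u,v\rangle|\le cM\,\frac{m-n}{\sqrt{nm}}\,D_m(u)^{1/2}\min\{D_n(v),D_m(v)\}^{1/2}.$$

*Proof* Note that $W(S^*)\subset\Omega_\eta$ as well. Let $z\in\Omega_\eta$ and $d=|1-z|$. If $d\ge s$, then $1-|z|\ge d/M$. We first show that $p_n(z)=1+z+\dots+z^{n-1}$ satisfies

$$1/|p_n(z)|\le2\max\{d,M/n\}.\tag{2.5}$$

If $nd\le1$, then $|p_n(z)-n|\le\sum_{i<n}id\le n/2$. If $nd>1$, then $d>s$ and

$$d\,|p_n(z)|=|1-z^n|\ge1-e^{-nd/M}\ge\tfrac12\min\{1,nd/M\}.$$

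This proves (2.5). In particular, $p_n$ has no zeros in the closure of $\Omega_\eta$.

Since $|p_i(z)|\le\min\{i,2/d\}$, we get $|p_i/p_n|\le4$ on $\Omega_\eta$ for $i\le2n/M$. Lemma 2.1(b) now gives (a).

For $1\le i\le n$, we also have $|z^i/p_n(z)|\le2M/i$. This is clear from (2.5) if $d\le M/n$. Otherwise $d>s$, and we use $d|z|^i\le M(1-|z|)|z|^i\le M/i$. By Lemma 2.1(b),

$$\|(I-S)S^ix\|\le\frac{5M}{i}\|x-S^nx\|,\quad1\le i\le n.\tag{2.6}$$

Next, put $i_0=M^2$. Summing the identity $2\langle w-Sw,w\rangle=\|w\|^2-\|Sw\|^2+\|w-Sw\|^2$ over $w=S^ix$ and using (2.6), we find that

$$2\sum_{i=i_0}^{n-1}\langle(I-S)S^ix,S^ix\rangle\le\|S^{i_0}x\|^2-\|S^nx\|^2+50\|x-S^nx\|^2.$$

By Lemma 2.1(a) and part (a),

$$\|S^{i_0}x\|^2\le\|x\|^2+\|x-S^{i_0}x\|^2\le\|x\|^2+100\|x-S^nx\|^2.$$

Also $\|x\|^2-\|S^nx\|^2\le2\langle x-S^nx,x\rangle$ and $\|S^ix\|\le2\|x\|$. Define $q(w)=\operatorname{Re}\langle w-Sw,w\rangle+s\|w\|^2$. This form is unchanged when $S$ is replaced by $S^*$, so

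$$\sum_{i=i_0}^{n-1}q(S^ix)\le75D_n(x),\qquad\sum_{i=i_0}^{n-1}q(S^{*i}x)\le75D_n(x).\tag{2.7}$$

The same holds with $m$ in place of $n$.

On $\Omega_\eta$ we have $|1-z|\le M(\operatorname{Re}(1-z)+s)$. Hence $|\langle(I-S)w,w\rangle|\le Mq(w)$ on the complexification of $H$. Since $q$ is the square of a Hilbert norm, polarization gives

$$|\langle(I-S)u,v\rangle|\le2Mq(u)^{1/2}q(v)^{1/2}.$$

For $n\le k<m$ and $i_0\le i\le n-i_0$, write

$$\langle(S^k-S^{k+1})u,v\rangle=\langle(I-S)S^{k-i}u,S^{*i}v\rangle.$$

There are at least $n/2$ such $i$. Averaging over $i$ and summing over $k$, we obtain

$$|\langle(S^n-S^m)u,v\rangle|\le\frac{4M}{n}\Bigl(\sum_{k,i}q(S^{k-i}u)\Bigr)^{1/2}\Bigl(\sum_{k,i}q(S^{*i}v)\Bigr)^{1/2}.$$

Put $L=m-n$. Each exponent $k-i$ lies in $[i_0,m)$ and occurs at most $\min\{n,L\}\le2nL/m$ times. Each exponent $i$ lies in $[i_0,n)\subset[i_0,m)$ and occurs $L$ times. Now (b) follows from (2.7). □

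## 3 Main results

**Theorem 3.1** *Let $\eta:[0,\infty)\to[0,1]$ be nondecreasing with*

$$\sum_{j=1}^\infty\eta\bigl(2^{-2^j}\bigr)=\infty.\tag{3.1}$$

*Let $S:H\to H$ be a linear asymptotically strictly pseudocontractive mapping with the constant $\kappa$ and the sequence $\{k_n\}$, and assume that $W(S)\subset\Omega_\eta$. Let $N\ge2$. For $l=2,\dots,N$, let $A_l$ be odd and $\nu_l$-inverse-strongly monotone, and let $B_l$ be odd and maximal monotone. Let $x_1\in H$ and*

$$x_{n+1}=\alpha_1\bigl(\beta x_n+(1-\beta)S^nx_n\bigr)+\sum_{l=2}^N\alpha_l(I+r_lB_l)^{-1}(x_n-r_lA_lx_n),\tag{3.2}$$

*where*

(a) *$\alpha_1,\dots,\alpha_N\in(0,1)$ and $\sum_{l=1}^N\alpha_l=1$;*

(b) *$0\le\kappa\le\beta<1$;*

(c) *$0<r_l<2\nu_l$ for $l=2,\dots,N$;*

(d) *$\sum_{n=1}^\infty(k_n-1)<\infty$.*

*Then $\{x_n\}$ converges strongly to a point of $\mathcal F=F(S)\cap\bigcap_{l=2}^N(A_l+B_l)^{-1}(0)$.*

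*Proof* The mapping $T=(1-\alpha_1)^{-1}\sum_{l\ge2}\alpha_l(I+r_lB_l)^{-1}(I-r_lA_l)$ is odd and averaged, and $F(S)\cap F(T)=\mathcal F\ni0$. By Lemma 2.3, $x_n\rightharpoonup p\in\mathcal F$ and $\rho=\lim\|x_n\|$ exists. It suffices to show that $\rho\le\|p\|$.

As in the classical argument for odd mappings (cf. [1, 3]), we follow $\langle x_n,x_{n+L}\rangle$ as $n$ increases. The change of exponent produces an additional term, which we control by averaging over $L$ with logarithmic weights. Constants $c$ may depend on the data and on $x_1$, but not on the indices.

First, we collect the summable quantities. Put $a=\alpha_1(1-\beta)$ and $Q=(1-\alpha_1)(I-T)$. Then $Q$ is odd and monotone, and

$$x_n-x_{n+1}=a(I-S^n)x_n+Qx_n.\tag{3.3}$$

It follows that

$$2a\langle x_n-S^nx_n,x_n\rangle+2\langle Qx_n,x_n\rangle=\|x_n\|^2-\|x_{n+1}\|^2+\|x_{n+1}-x_n\|^2.$$

Both terms on the left are nonnegative, by Lemma 2.1(a) and the monotonicity of $Q$. Hence both are summable. In view of Lemma 2.3 and (2.1), the numbers

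$$\begin{aligned}\varepsilon_n={}&\langle x_n-S^nx_n,x_n\rangle+\langle Qx_n,x_n\rangle+\|x_n-S^nx_n\|^2\\&+\|x_n-S^{*n}x_n\|^2+\|x_{n+1}-x_n\|^2+n^{-2}\end{aligned}$$

satisfy $\sum\varepsilon_n<\infty$.

For $n<m$, put

$$\Gamma(n,m)=-\langle(I-S^n)x_n,x_m\rangle-\langle x_n,(I-S^m)x_m\rangle.$$

Expanding by (3.3) and applying (2.2) to $Q$, we obtain

$$\langle x_{n+1},x_{m+1}\rangle-\langle x_n,x_m\rangle\le\varepsilon_n+\varepsilon_m+a\Gamma(n,m).\tag{3.4}$$

Writing $I-S^m=(I-S^n)+(S^n-S^m)$ and applying (2.2) to $I-S^n$, we also obtain

$$\Gamma(n,m)\le\varepsilon_n+\varepsilon_m-\langle(S^n-S^m)x_m,x_n+x_m\rangle.\tag{3.5}$$

Next, we choose the scales. By (3.1), $\eta(s)>0$ for $s>0$. Put

$$R_j=2^{2^j},\qquad s_j=R_j^{-32}=2^{-2^{j+5}},\qquad M_j=\lceil1/\eta(s_j)\rceil,\qquad E_j=\sum_{R_j\le n\le R_j^8}\varepsilon_n.$$

Since $R_j^8=R_{j+3}$, we have $\sum E_j<\infty$. Since $1/M_j\ge\eta(s_j)/2$, we have $\sum1/M_j=\infty$, and the indices with $4M_j^3>R_j$ contribute only a finite amount to this series. Consequently there is an infinite set of indices $j$ along which

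$$4M_j^3\le R_j\quad\text{and}\quad M_jE_j\to0.\tag{3.6}$$

Fix $n_0$. Take such a $j$ with $R_j>n_0$, and drop the subscript $j$. With these $s$ and $M$ in Lemma 2.4, we have $ns\le n^{-2}$, and hence $D_n(x_n)\le c\varepsilon_n$, for all $n\le R^8$.

Divide $[R^6,2R^6)$ into $R^3$ consecutive intervals of length $R^3$. On one of them, say $[n_1,n_1+R^3)$, the sum of the $\varepsilon_n$ is at most $E/R^3$. By the Cauchy-Schwarz inequality,

$$\|x_{n_1+L}-x_{n_1}\|^2\le E,\quad1\le L\le R^3.\tag{3.7}$$

For a function $f$ of $L$, define the average

$$\mathbb Ef=\frac1\Lambda\sum_{R^2\le L<R^3}\frac{f(L)}L,\qquad\Lambda=\sum_{R^2\le L<R^3}\frac1L\ge\log R\ge1.$$

Summing (3.4) with $m=n+L$ and averaging gives

$$\mathbb E\bigl[\langle x_{n_1},x_{n_1+L}\rangle-\langle x_{n_0},x_{n_0+L}\rangle\bigr]\le2\sum_{n\ge n_0}\varepsilon_n+a\,\mathbb E\sum_{n=n_0}^{n_1-1}\Gamma(n,n+L).\tag{3.8}$$

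Every index $m=n+L$ occurring here lies in $[R^2,R^8]$.

Now we estimate the last term of (3.8). If $n<R$, then $n\le2m/M$, and Lemma 2.4(a), applied with the exponents $n$ and $m$, gives

$$\Gamma(n,m)\le\|x_n\|\bigl(\|x_m-S^{*n}x_m\|+\|x_m-S^mx_m\|\bigr)\le c\sqrt{\varepsilon_m}.$$

Since $\mathbb E\,\varepsilon_{n+L}\le E/R^2$, it follows that

$$\mathbb E\sum_{n_0\le n<R}\Gamma(n,n+L)\le c\sqrt E.\tag{3.9}$$

If $n\ge R$, then (3.5) and Lemma 2.4(b) give

$$\Gamma(n,m)\le\varepsilon_n+\varepsilon_m+cM\frac{L}{\sqrt{nm}}\bigl(\sqrt{\varepsilon_n\varepsilon_m}+\varepsilon_m\bigr).$$

The factor $L$ cancels the weight $1/L$ in the average. Using $\sum_{n<m}(nm)^{-1/2}\le2$, we find that

$$\begin{aligned}\mathbb E\sum_{R\le n<n_1}\Gamma(n,n+L)&\le2E+\frac{cM}\Lambda\sum_{R\le n<m\le R^8}\frac{\sqrt{\varepsilon_n\varepsilon_m}+\varepsilon_m}{\sqrt{nm}}\\&\le2E+\frac{cM}\Lambda\Bigl[\Bigl(\sum_{R\le n\le R^8}\sqrt{\varepsilon_n/n}\Bigr)^2+2E\Bigr]\\&\le cME.\end{aligned}\tag{3.10}$$

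The last step uses the Cauchy-Schwarz inequality and $\sum_{R\le n\le R^8}1/n\le8\Lambda$.

Finally, let $j\to\infty$ along the indices in (3.6). By (3.7) and weak convergence, the left side of (3.8) tends to $\rho^2-\langle x_{n_0},p\rangle$. From (3.9) and (3.10), we conclude that

$$\rho^2-\langle x_{n_0},p\rangle\le2\sum_{n\ge n_0}\varepsilon_n.$$

Letting $n_0\to\infty$ gives $\rho\le\|p\|$, and so $x_n\to p$. □

The case $S=I$ of Theorem 3.1 contains the theorem of [1] for odd averaged self-mappings of $H$. We now show that (3.1) cannot be weakened, even when all the data are linear.

**Theorem 3.2** *Let $H$ be infinite-dimensional, and let $\eta:[0,\infty)\to[0,1]$ be nondecreasing with $\sum_j\eta(2^{-2^j})<\infty$. Fix $N\ge2$, weights satisfying* (a), *$\beta\in[0,1)$, and $r_2,\dots,r_N>0$. Then there exist a normal linear operator $S$ with $\|S\|\le1$, $I-S$ compact and $W(S)\subset\Omega_\eta$, compact skew-adjoint operators $B_2,\dots,B_N$, and $x_1\in H$ such that the sequence* (3.2) *with $A_l=0$ converges weakly but not strongly.*

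*Proof* It suffices to work in one separable space, since $S$ and $B_l$ can be extended by $I$ and $0$ on an orthogonal complement. As in [7], we move a vector through successive members of an orthonormal sequence, with summable errors.

The mechanism is the following. We couple a plane of fixed points of $S$ weakly to a second plane, on which $S$ is nearly a rotation through the angle $\tau^{-2}$. The coupling has little effect before step $\tau$. Afterwards it turns the first plane at a speed proportional to $1/n$, until a rotation of the opposite orientation cancels it. Formula (3.12) below is what is known in physics as adiabatic elimination.

First, we define the operators. Put $a=\alpha_1(1-\beta)$, $\gamma=1-\alpha_1$, and

$$t_j=\bigl\lceil2^{2^{j/8}}\bigr\rceil,\qquad\omega_j=\frac\pi2\Bigl(\sum_{t_j\le k<t_{j+1}}\frac1k\Bigr)^{-1},\qquad d_j=8\eta(1/t_j).$$

Since $\eta$ is nondecreasing, $\sum d_j<\infty$. For all large $j$, we have $d_j\le1$ and

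$$\omega_j\le c2^{-j/8}\le1,\qquad\omega_j\sum_{t_j\le k<t_{j+2}}\frac1k\le c,\qquad t_{j+4}\le t_j^{3/2}.\tag{3.11}$$

We use only indices $j\ge j_0$, where $j_0$ is large. No constant below depends on $j_0$.

Let $X$ be a real Hilbert space with orthonormal basis $\{e_j\}_{j\ge j_0}$. Let $Y$ be the space of square summable complex families $(g_{j\sigma})$, where $j\ge j_0$ and $\sigma\in\{0,1\}$, regarded as a real Hilbert space. Put $H=X\oplus Y$. Define $\pi_j:X\to\mathbb C$ by $\pi_ju=\langle u,e_j\rangle+\mathrm i\langle u,e_{j+1}\rangle$, so that $\pi_j^*\zeta=(\operatorname{Re}\zeta)e_j+(\operatorname{Im}\zeta)e_{j+1}$. Put

$$\tau_{j\sigma}=t_{j+\sigma},\qquad z_{j\sigma}=\exp\Bigl(-\frac{d_j+(-1)^\sigma\mathrm i}{\tau_{j\sigma}^2}\Bigr),\qquad\mu_{j\sigma}=\frac{\sqrt{a\omega_j}}{\tau_{j\sigma}},$$

and

$$S(u,g)=\bigl(u,(z_{j\sigma}g_{j\sigma})\bigr),\qquad K(u,g)=\Bigl(\sum_{j,\sigma}\mu_{j\sigma}\pi_j^*g_{j\sigma},\ (-\mu_{j\sigma}\pi_ju)\Bigr).$$

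Then $S$ is normal, $\|S\|\le1$, and $I-S$ is compact. The operator $K$ is an absolutely convergent sum of skew-adjoint finite-rank operators of norms $\mu_{j\sigma}$, so it is compact and skew-adjoint. When one pair $(j,\sigma)$ is under discussion, we write simply $\tau,z,\mu$.

To check the numerical range, put $\varphi(s)=\int_0^{2s}\eta(t)\,dt$. This function is convex and nondecreasing, and $s\eta(s)\le\varphi(s)\le2s\eta(2s)$. Thus $\{\zeta:|\zeta|+\varphi(|1-\zeta|)\le1\}$ is a closed convex subset of $\Omega_\eta$. It contains $1$ and every $z$ and $\bar z$, because $|1-z|\le2\tau^{-2}$ and

$$1-|z|\ge\tfrac12d_j\tau^{-2}\ge4\tau^{-2}\eta(4\tau^{-2})\ge\varphi(2\tau^{-2}).$$

The complexification of $S$ is diagonal with these eigenvalues, so $W(S)\subset\Omega_\eta$.

Take $B_l=K/(\gamma r_l)$. All the resolvents in (3.2) equal $J=(I+K/\gamma)^{-1}$, and $\gamma(I-J)=K-\gamma^{-1}JK^2$. Hence (3.2) reads $x_{n+1}=U_nx_n$, where

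$$U_n=I-a(I-S^n)-K+\gamma^{-1}JK^2.$$

Being a convex combination of $I$, $S^n$ and $J$, the operator $U_n$ has norm at most one.

Next, we define an approximate orbit $w_n=(u_n,g(n))$. Put $u_n=e_{j_0}$ for $n\le t_{j_0}$, and

$$u_n=\pi_j^*\exp\Bigl(\mathrm i\omega_j\sum_{t_j\le k<n}\frac1k\Bigr),\quad t_j\le n\le t_{j+1}.$$

Then $\|u_n\|=1$, $u_{t_j}=e_j$, $\|u_{n+1}-u_n\|\le1/n$, and $\pi_ju_n=0$ for $n\ge t_{j+2}$. Put

$$g_{j\sigma}(n)=\frac{\mu\,\pi_ju_n}{a(1-z^n)}\quad\text{for }\tau\le n\le t_{j+2},\tag{3.12}$$

and $g_{j\sigma}(n)=0$ otherwise. Note that $g_{j\sigma}(t_{j+2})=0$.

In the range of (3.12), we have $n/\tau^2\le t_j^{-1/2}$. The expansion $(1-e^{-\zeta})^{-1}=\zeta^{-1}+O(1)$ near zero therefore gives

$$|1-z^n|\ge\frac n{2\tau^2},\qquad\Bigl|\frac{\mu^2}{a(1-z^n)}+(-1)^\sigma\frac{\mathrm i\omega_j}n\Bigr|\le c\,\omega_j\Bigl(\frac{d_j}n+\frac1{\tau^2}\Bigr).\tag{3.13}$$

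We claim that

$$\sup_n\|g(n)\|+\sum_{n=1}^\infty\|w_{n+1}-U_nw_n\|\le c\sum_{j\ge j_0}\bigl(\sqrt{\omega_j}+d_j+t_{j-3}^{-1/2}\bigr).\tag{3.14}$$

We estimate the two components of $w_{n+1}-w_n+a(I-S^n)w_n+Kw_n$, and then $K^2w_n$.

*The $Y$-component.* Its $(j,\sigma)$ coordinate is

$$\bigl[g_{j\sigma}(n+1)-g_{j\sigma}(n)\bigr]+\bigl[a(1-z^n)g_{j\sigma}(n)-\mu\pi_ju_n\bigr].$$

The second bracket vanishes for $n\ge\tau$. Its moduli for $n<\tau$ sum to at most $\mu\tau\le\sqrt{\omega_j}$. By (3.13), $|g_{j\sigma}(\tau)|\le c\mu\tau$. For $\tau\le n<t_{j+2}$,

$$|g_{j\sigma}(n+1)-g_{j\sigma}(n)|\le\frac\mu a\Bigl(\frac{\|u_{n+1}-u_n\|}{|1-z^{n+1}|}+\frac{|1-z|}{|1-z^n||1-z^{n+1}|}\Bigr)\le\frac{c\mu\tau^2}{n^2}.$$

So the total variation of $g_{j\sigma}(\cdot)$, and hence also its supremum, is at most $c\sqrt{\omega_j}$. In particular, $\|w_n\|\le c$.

*The $X$-component.* This is $u_{n+1}-u_n+\sum_{j,\sigma}\mu_{j\sigma}\pi_j^*g_{j\sigma}(n)$, which vanishes for $n<t_{j_0}$. For $\tau\le n<t_{j+2}$, replace $\mu g_{j\sigma}(n)$ by

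$$-(-1)^\sigma\frac{\mathrm i\omega_j}n\,\pi_ju_n.$$

By (3.11) and (3.13), the errors for this pair sum over $n$ to at most $c(d_j+\omega_j)$.

When $t_j\le n<t_{j+1}$, only the pair $(j,0)$ and, if $j>j_0$, the pairs $(j-1,0)$ and $(j-1,1)$ contribute. After the replacement, the last two cancel. What remains is

$$\pi_j^*\bigl[(e^{\mathrm i\omega_j/n}-1-\mathrm i\omega_j/n)\,\pi_ju_n\bigr].$$

Its norm is at most $\omega_j^2/(2n^2)$, and these bounds sum to at most $\omega_j$.

*The term $K^2w_n$.* Let $H_i$ consist of the vectors whose coordinates $\langle u,e_j\rangle$ and $g_{j\sigma}$ vanish for $j<i$. Only the summands of $K$ with $j\ge i-1$ act on $H_i$. Hence $KH_i\subset H_{i-1}$ and $\|K|_{H_i}\|\le c/t_{i-1}$.

For $t_j\le n<t_{j+1}$, we have $w_n\in H_{j-1}$, and so $\|K^2w_n\|\le ct_{j-3}^{-2}$. This bound also holds, with $j=j_0$, for $n<t_{j_0}$. Since $t_{j+1}\le t_{j-3}^{3/2}$, we get $\sum_n\|K^2w_n\|\le c\sum_{j\ge j_0}t_{j-3}^{-1/2}$. This proves (3.14).

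Finally, choose $j_0$ so large that the right side of (3.14) is at most $1/4$, and let $x_1=w_1$. Since $\|U_n\|\le1$, we obtain $\|x_n-(u_n,0)\|\le1/4$ for all $n$. In particular, $\|x_{t_j}-(e_j,0)\|\le1/4$ for all $j\ge j_0$, so $\{x_n\}$ is not a Cauchy sequence. It converges weakly by Lemma 2.3. □

Combining the two theorems gives the following.

**Corollary 3.3** *Let $H$ be infinite-dimensional and let $\eta:[0,\infty)\to[0,1]$ be nondecreasing. The sequence* (3.2) *converges strongly for all operators, parameters and initial points as in Theorem* 3.1 *if and only if* (3.1) *holds, that is, if and only if*

$$\int_0^{1/2}\frac{\eta(s)}{s\log(1/s)}\,ds=\infty.$$

*If $\eta(s)=(\log\log(1/s))^{-p}$ for small $s>0$, where $p\ge0$, this means $p\le1$. Moreover, strong convergence can fail for linear data with $S$ firmly nonexpansive.*

*Proof* The substitution $s=2^{-2^t}$ and the integral test show that the two conditions agree. For the last assertion, apply Theorem 3.2 with $\eta(s)=\min\{s,1\}$. Every $z\in\Omega_\eta$ then satisfies $|z|^2+|1-z|^2\le1$, so the normal operator $S$ is firmly nonexpansive. □

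If $B_l$ is the subdifferential of the indicator function of a closed convex set $C_l$, then its resolvent is $P_{C_l}$, and $(A_l+B_l)^{-1}(0)$ is the set

$$\mathrm{VI}(C_l,A_l)=\{x\in C_l:\langle A_lx,y-x\rangle\ge0,\ \forall y\in C_l\}.$$

**Corollary 3.4** *Let $S=P_{V_k}\cdots P_{V_1}$, where $V_1,\dots,V_k$ are closed subspaces of $H$. For $l=2,\dots,N$, let $C_l=-C_l$ be nonempty, closed and convex, and let $A_l$ be odd and $\nu_l$-inverse-strongly monotone. Under the restrictions* (a) *and* (c), *every sequence*

$$x_{n+1}=\alpha_1S^nx_n+\sum_{l=2}^N\alpha_lP_{C_l}(x_n-r_lA_lx_n)$$

*converges strongly to a point of $F(S)\cap\bigcap_{l=2}^N\mathrm{VI}(C_l,A_l)$.*

*Proof* It is known that $W(S)$ lies in a Stolz region [16, 17]. Indeed, let $w_0$ be a unit vector of the complexification, $w_i=P_{V_i}w_{i-1}$, and $z=\langle Sw_0,w_0\rangle$. Since $w_{i-1}-w_i\perp w_i$,

$$|1-z|=\Bigl|\sum_{i=1}^k\langle w_{i-1}-w_i,w_0-w_i\rangle\Bigr|\le k\sum_{i=1}^k\|w_{i-1}-w_i\|^2=k(1-\|Sw_0\|^2)\le2k(1-|z|).$$

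Apply Theorem 3.1 with $\eta=1/(2k)$ and $\kappa=\beta=0$. □

Theorem 3.2 uses skew-adjoint operators. Our last result shows that some condition on $S$ is needed even if the only resolvent is an orthogonal projection. Here the parameters may be constant or variable.

**Theorem 3.5** *Let $H$ be separable and infinite-dimensional. Let $\{\alpha_n\}$ and $\{\beta_n\}$ satisfy $0<\inf\alpha_n\le\sup\alpha_n<1$ and $0\le\beta_n\le b<1$. Then there exist an orthogonal operator $S$, with $I-S$ compact, and a closed subspace $V$, with $F(S)\cap V=\{0\}$, such that the sequence*

$$x_{n+1}=\alpha_n\bigl(\beta_nx_n+(1-\beta_n)S^nx_n\bigr)+(1-\alpha_n)P_Vx_n\tag{3.15}$$

*converges weakly to $0$ for every $x_1$, but strongly only for $x_1$ in a proper closed subspace of $H$.*

*Proof* We construct a slowly moving vector $w_n\in V$ which is almost fixed by $S^n$, and show that $\langle x_n,w_n\rangle$ is almost conserved.

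First, we define $V$ and $S$. Let $H=X\oplus Y$, where $X$ has the orthonormal basis $e_0,e_1,\dots$, and $Y$ is complex $\ell^2$, regarded as a real space, with unit vectors $f_1,f_2,\dots$. We use Hundal's curve [7],

$$u(k+t)=\cos(\pi t/2)e_k+\sin(\pi t/2)e_{k+1},\quad k=0,1,\dots,\quad0\le t\le1.$$

It is Lipschitz continuous, and $u(t)\perp u(t')$ if $|t-t'|\ge2$. For $j\ge1$, put

$$u_j=u(20\log j),\qquad v_j=(u_j,j^{-3/4}f_j),$$

and let $V$ be the closed real span of the $v_j$. For $\lambda\in(0,1)$, put

$$S(u,g)=\bigl(u,(z_jg_j)\bigr),\qquad z_j=\exp(2\pi\mathrm i\lambda j^{-3}).$$

Every $(u,g)\in V$ has real coordinates $g_j$ and satisfies $\langle u,e_k\rangle=\sum_jj^{3/4}g_j\langle u_j,e_k\rangle$, which is a finite sum for each $k$. Since $F(S)=X\oplus\{0\}$, it follows that $F(S)\cap V=\{0\}$. By Lemma 2.3, $x_n\rightharpoonup0$. Since the coordinates $g_j$ are real and $\operatorname{Re}(1-z_j^n)=\frac12|1-z_j^n|^2$, we also have

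$$\langle(I-S^n)v,v'\rangle=\tfrac12\langle(I-S^n)v,(I-S^n)v'\rangle,\quad\forall v,v'\in V.\tag{3.16}$$

We can write $S=e^{\lambda Z}$ with $Z$ compact and independent of $\lambda$. The $n$th step of (3.15) is the operator

$$\alpha_nI+(1-\alpha_n)P_V+\alpha_n(1-\beta_n)(e^{n\lambda Z}-I),$$

and $\alpha_nI+(1-\alpha_n)P_V$ is invertible. By Lemma 2.2, applied in the complexification, all the steps are invertible for all but countably many $\lambda$. Fix such a $\lambda\in(0,1)$. Constants below may depend on $\lambda$, but not on $x_1$.

Next, we define $w_n$. Put $t_j=j^3/\lambda$, and let $I_j$ be the set of integers in the middle third of $[t_j,t_{j+1}]$, so that $|I_j|\ge j^2$. Let $w_1=v_1$. If $n\in I_j$, put $w_{n+1}=w_n+(v_{j+1}-v_j)/|I_j|$. For all other $n$, put $w_{n+1}=w_n$. Then $w_n\in V$ and $\|w_n\|\le\sqrt2$. We claim that, for all large $n$,

$$\|(I-S^n)w_{n+1}\|\le cn^{-7/12},\tag{3.17}$$

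$$|\langle v,w_{n+1}-w_n\rangle|\le cn^{-7/12}\|(I-S^n)v\|,\quad\forall v\in V.\tag{3.18}$$

Let $t_j\le n<t_{j+1}$. Then $w_{n+1}$ lies on the segment from $v_j$ to $v_{j+1}$, and $|1-z_l^n|\le2\pi|n/t_l-1|\le c/j$ for $l=j,j+1$. The left side of (3.17) is therefore at most $cj^{-7/4}\le cn^{-7/12}$.

For (3.18), we may assume that $n\in I_j$ and that $j$ is large. Put $b_l=\langle v_l,v_{j+1}-v_j\rangle$. Then $b_l=0$ unless $l$ belongs to the set $G_j=\{l:|\log(l/j)|\le1/8\}$, which has at most $cj$ elements. For $l\in G_j$,

$$|\langle u_l,u_{j+1}-u_j\rangle|=\tfrac12\bigl|\|u_l-u_j\|^2-\|u_l-u_{j+1}\|^2\bigr|\le c\,\frac{|l-j|+1}{j^2}.$$

The $Y$-components contribute to $b_l$ only for $l=j,j+1$, and then at most $j^{-3/2}$ in modulus. For $l\in G_j$, we also have $1/2\le n/t_l\le3/2$. Since $n$ lies in the middle third of $[t_j,t_{j+1}]$,

$$|1-z_l^n|\ge4\,\frac{|n-t_l|}{t_l}\ge\frac{|l-j|+1}{cj}.$$

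It follows that

$$\sum_{l\in G_j}\frac{l^{3/2}b_l^2}{|1-z_l^n|^2}\le c\bigl(j\cdot j^{3/2}\cdot j^{-2}+j^{3/2}\cdot j^{-3}\cdot j^2\bigr)\le cj^{1/2}.$$

A finite sum $v=\sum\xi_lv_l$ satisfies $\|(I-S^n)v\|^2=\sum\xi_l^2l^{-3/2}|1-z_l^n|^2$. The Cauchy-Schwarz inequality now gives

$$|\langle v,v_{j+1}-v_j\rangle|\le cj^{1/4}\|(I-S^n)v\|.$$

Dividing by $|I_j|$ and using density, we obtain (3.18).

Finally, since $w_{n+1}\in V$, we have

$$\langle x_{n+1},w_{n+1}\rangle-\langle x_n,w_n\rangle=\langle P_Vx_n,w_{n+1}-w_n\rangle-\alpha_n(1-\beta_n)\langle(I-S^n)x_n,w_{n+1}\rangle.$$

Apply (3.18) to the first term on the right. In the second, split $x_n=P_Vx_n+(x_n-P_Vx_n)$. Use (3.16) for the first summand and $\|(I-S^{*n})w_{n+1}\|=\|(I-S^n)w_{n+1}\|$ for the second. Together with (3.17) and $\|(I-S^n)P_Vx_n\|\le\|x_n-S^nx_n\|+2\|x_n-P_Vx_n\|$, this yields

$$|\langle x_{n+1},w_{n+1}\rangle-\langle x_n,w_n\rangle|\le cn^{-7/12}\bigl(\|x_n-S^nx_n\|+\|x_n-P_Vx_n\|\bigr).$$

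By the Cauchy-Schwarz inequality and (2.4) with $k_n=1$ and $p=0$, for all large $n_0$,

$$|\langle x_n,w_n\rangle-\langle x_{n_0},w_{n_0}\rangle|\le cn_0^{-1/12}\|x_{n_0}\|,\quad n\ge n_0.$$

Take $n_0=\lceil t_j\rceil$ so large that $\sqrt2\,cn_0^{-1/12}\le1/2$. Since every step is invertible, we can choose $x_1$ with $x_{n_0}=w_{n_0}=v_j$. As $1\le\|v_j\|\le\sqrt2$, we get $\langle x_n,w_n\rangle\ge1/2$ for all $n\ge n_0$, and so $x_n\not\to0$.

The maps $x_1\mapsto x_n$ are linear and have norm at most one. Hence the initial points for which $x_n\to0$ form a closed subspace, and we have shown that it is proper. □

**Remark 3.6** If the parameters are constant and $S^n$ is replaced by $S$, then the iterations in Theorems 3.2 and 3.5 converge strongly by [1]. The failure is thus caused by the growing exponent. Corollary 3.3 is a criterion for the region $\Omega_\eta$, not for an individual operator $S$. We do not determine the corresponding threshold when all the resolvents are required to be orthogonal projections.
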